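# Ladders and the stability of causal inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which graph structures make causal identification numerically unstable. Schulman and Srivastava (2016) showed that the formula returned by the standard identification algorithm can have condition number $\Omega(\exp(N^{0.49}))$ on graphs with $N$ visible nodes and growing degree. We prove a lower bound of $\Omega(1.07^N)$ when the underlying undirected graph is a ladder, that is, a grid with two rows. The bound holds for every identification formula, with one treatment, one outcome and perturbations that stay inside the model. We also prove a converse: on graphs of bounded degree that exclude a fixed ladder as a minor, every identifiable effect has a formula with condition number $O(N)$. Consequently, in every bounded-degree class closed under topological minors, the worst condition number is $O(1)$, $\Theta(N)$ or $2^{\Theta(N)}$, and we determine which case occurs.

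## 1 Introduction

When an experiment cannot be performed, its outcome can sometimes be deduced from passive observations together with a graph describing the system. This approach goes back to Pearl (1995). Building on Tian and Pearl (2002), Shpitser and Pearl (2006) and Huang and Valtorta (2008) determined exactly when the deduction is possible. Their algorithms return a formula for the causal effect in terms of the observed distribution. That distribution is only ever known approximately, so it matters how much the formula magnifies errors.

Schulman and Srivastava (2016, Theorem 1.2; see also their erratum) showed that the magnification can be severe. For every $\alpha<1/2$ they constructed graphs on $N$ visible nodes where the Shpitser–Pearl formula has condition number $\Omega(\exp(N^\alpha))$. They also proved an $O(N)$ bound for a class of single-node interventions, and proposed classifying graphical models by their sensitivity. Their lower bound is the largest published one that we know. It uses graphs of unbounded degree, and its perturbed input is not required to come from a model on the graph.

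Gordon et al. (2021) proved upper bounds for graphs with small confounded components and characterized the condition number. They also showed that equivalent formulas can behave very differently, so instability of one formula does not establish instability of the problem. Bhattacharyya et al. (2021) obtained sample bounds when in-degrees, confounded components and interventions are all small. Bellot (2026) studied instability caused by small treatment probabilities, and Sankararaman et al. (2019) studied linear models.

This paper strengthens the theorem of Schulman and Srivastava and carries out their proposed classification for bounded-degree classes closed under topological minors. Exponential instability already occurs on the ladder, which is outerplanar and has maximum degree three and treewidth two. No choice of formula avoids it. In bounded degree, ladders are also the only obstruction: excluding one of them makes the condition number linear, however large the confounded components are.

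### 1.1 Identifiability in semi-Markovian graphs

A *semi-Markovian graph* $G$ is a directed acyclic graph with visible nodes $V$ and parentless hidden nodes $U$. We write $N=|V|$. A *model* gives each node a finite range, makes the hidden nodes independent, and specifies the distribution of each visible node given its parents. For $S\subseteq V$, let

$$Q[S](v)=\sum_u P(u)\prod_{V_i\in S}P(v_i\mid \mathrm{pa}_i),$$

where the parent values $\mathrm{pa}_i$ are read from $(v,u)$. The observed distribution is $P=Q[V]$. The model is *positive* if $P>0$ everywhere, and then every $Q[S]$ is positive too.

For disjoint $X,Y\subseteq V$, the effect $P(Y\mid\mathrm{do}\,X)$ is the marginal of $Q[V\setminus X]$ on $Y$. It is *identifiable* if, for every choice of ranges, positive models with the same observed distribution have the same effect.

Two visible nodes are joined by a *bidirected edge* if they share a hidden parent. The *C-components* of $S\subseteq V$ are its components under the bidirected edges within $S$. The *skeleton* of $G$ is the simple undirected graph on $V$ in which two nodes are adjacent if they are joined by a directed edge, a bidirected edge, or both.

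We use two standard rules (Tian and Pearl, 2002), both immediate from the definition of $Q$. Let $K\subseteq S\subseteq V$.

- **Summation.** If no directed edge leads from $K$ to $S\setminus K$, then $Q[S\setminus K]=\sum_{v_K}Q[S]$.
- **Division.** If no bidirected edge joins $K$ to $S\setminus K$, then $Q[S]=Q[K]\,Q[S\setminus K]$.

Let $D$ be the set of ancestors of $Y$ in $G[V\setminus X]$, where each node counts as its own ancestor. The rules give

$$P(y\mid\mathrm{do}(x))=\sum_{v_{D\setminus Y}}\prod_C Q[C](v),\tag{1}$$

with $C$ ranging over the C-components of $D$. For each such $C$, put $R_0=V$ and

$$R_j=\begin{cases}\text{the C-component of }R_{j-1}\text{ containing }C,& j\text{ odd},\\ \text{the ancestors of }C\text{ in }G[R_{j-1}],& j\text{ even}.\end{cases}\tag{2}$$

The completeness theorem of Shpitser and Pearl (2006) and Huang and Valtorta (2008) states that the effect is identifiable if and only if, for every $C$, this sequence reaches $C$.

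### 1.2 Results

#### 1.2.1 Conditioning of a formula and of a problem

An *identification formula* is any map $F$ from positive arrays to positive arrays that returns $P(Y\mid\mathrm{do}\,X)$ whenever its input is the observed distribution of a positive model. Like Schulman and Srivastava, we use the componentwise condition number

$$\kappa_F(a)=\limsup_{a'\to a}\frac{\mathsf{Rel}(F(a),F(a'))}{\mathsf{Rel}(a,a')},\qquad \mathsf{Rel}(a,a')=\max_i\frac{|a_i-a_i'|}{a_i}.$$

**Definition 1.1 (Intrinsic condition number).** Let $\mathrm{dist}(a,a')=\max_i|\log(a_i/a_i')|$. For an identifiable effect, set

$$\kappa^*(G,X,Y)=\sup\frac{\mathrm{dist}\big(P(Y\mid\mathrm{do}\,X),\tilde P(Y\mid\mathrm{do}\,X)\big)}{\mathrm{dist}(P,\tilde P)}.$$

The supremum is over all ranges of the visible nodes and all pairs of positive models with $P\ne\tilde P$.

*Remark 1.1.* For fixed ranges, this supremum equals $\min_F\sup_a\kappa_F(a)$. Indeed, in logarithmic coordinates $\kappa_F(a)$ is the pointwise Lipschitz constant of $F$ in the maximum norm, and a uniform bound on it is a global Lipschitz bound. Conversely, a real Lipschitz function on a subset of a metric space extends with the same constant (McShane, 1934), and we can apply this to each output coordinate. So $\kappa^*$ is the condition number of the best formula.

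#### 1.2.2 Skeletons that permit instability

**Question 1.** *Which skeletons admit an identifiable effect with a large intrinsic condition number?*

The *ladder with $\ell$ rungs* is the $2\times\ell$ grid. Our main result shows that a long ladder minor suffices.

**Theorem 1.1.** *There are absolute constants $c,\theta_*>0$ and $M$ with the following property. Let $k\ge1$, and let $\Gamma$ be a graph that has the ladder with $4k$ rungs as a minor. Then there is a semi-Markovian graph whose skeleton is a spanning subgraph of $\Gamma$, with binary nodes $X,Y$ for which $P(Y\mid\mathrm{do}\,X)$ is identifiable. It has positive models $P_\theta$, $|\theta|\le\theta_*$, in which every node takes at most $M$ values, such that:*

*(a) Every value of every visible node has conditional probability at least $c$, given any values of all other visible nodes.*

*(b) For both values of $x$,*
$$P_\theta(Y=1\mid\mathrm{do}(x))=\frac{1+10^{-8}\theta}{2},\qquad\text{while}\qquad \mathrm{dist}(P_\theta,P_{-\theta})\le3\,(5/9)^k|\theta|.$$

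*(c) Every identification formula $F$ satisfies $\kappa_F(P_0)\ge10^{-8}(9/5)^k$.*

For the ladder itself $N=8k$, so the bound is $\Omega(1.07^N)$. Taking $F$ to be the Shpitser–Pearl formula gives the theorem of Schulman and Srivastava with an exponent linear in $N$.

The instability is not only infinitesimal. The effects in $P_{\theta_*}$ and $P_{-\theta_*}$ differ by a constant, while the $\chi^2$ divergence of the observed distributions is $O((5/9)^{2k})$. Estimating the effect to a small constant additive error therefore needs $\Omega((9/5)^{2k})$ samples.

For the converse, define the *bond number* of a graph as the largest number of edges joining two disjoint connected sets of vertices.

**Theorem 1.2.** *For every integer $\beta\ge2$ there is a constant $\Lambda(\beta)$ such that, if the skeleton of $G$ has bond number at most $\beta$, every identifiable effect satisfies*
$$\kappa^*(G,X,Y)\le2\Lambda(\beta)\,N.$$

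Forests and graphs of maximum degree two have bond number at most two. So neither the treewidth nor the degree of the ladder example can be lowered.

Recall that $\Gamma'$ is a *topological minor* of $\Gamma$ if $\Gamma$ contains a subdivision of $\Gamma'$. For a class $\mathcal C$ of graphs, let $\kappa_{\mathcal C}(N)$ be the supremum of $\kappa^*$ over identifiable effects whose skeleton lies in $\mathcal C$ and has at most $N$ vertices.

**Theorem 1.3.** *Let $\mathcal C$ have bounded maximum degree and be closed under topological minors. Then*

$$\kappa_{\mathcal C}(N)=\begin{cases}O(1)&\text{if }\mathcal C\text{ omits some path},\\ \Theta(N)&\text{if }\mathcal C\text{ contains all paths but omits some ladder},\\ 2^{\Theta(N)}&\text{if }\mathcal C\text{ contains all ladders}.\end{cases}$$

We prove Theorem 1.1 in Section 2, and Theorems 1.2 and 1.3 in Section 3. Appendix A proves two complements.

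The first concerns errors in the graph. Following Schulman and Srivastava, call an edge *$\epsilon$-weak* if changing the value of its tail, with all other parents fixed, changes each conditional probability of its head by a factor of at most $e^\epsilon$.

**Proposition 1.4.** *One edge can be added to the graph of Theorem 1.1 so that the new graph has two positive models with these properties. The added edge is $(5/9)^k$-weak in both, the observed distributions are identical, and the values of $P(Y=1\mid\mathrm{do}(x))$ differ by an absolute constant.*

The second shows that Theorem 1.3 needs its degree hypothesis.

**Proposition 1.5.** *Let $\mathcal C$ be the class of graphs that do not have the ladder with six rungs as a minor. Then $\kappa_{\mathcal C}(N)=2^{\Omega(N)}$.*

## 2 Ill-conditioned ladders

The construction is a chain of stages. Seen from outside, the first $t$ stages of the models $P_\theta$ and $P_{-\theta}$ will differ only in the distribution of a three-valued *label*. The next stage cancels this difference exactly by tilting one conditional probability. The tilt creates a new difference, carried by a new label.

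A conditional probability is a ratio, so its tilt can be shared between numerator and denominator. The new difference can therefore be about half the old one. This makes nonzero labels more frequent, and we use every second stage to make them rare again.

### 2.1 The strip

Put $m=2k$. The *strip* has visible nodes $W_0,\dots,W_m$ and $X_1,\dots,X_m$, forming the directed path

$$W_m\to X_m\to W_{m-1}\to\cdots\to W_1\to X_1\to W_0.$$

For $0\le t\le m$, a hidden node $A_t$ has children $W_t$ and $W_{t+1}$. For $1\le t\le m$, a hidden node $B_t$ has children $X_t$ and $W_{t+1}$. The child $W_{m+1}$ is omitted. The treatment is $X=X_1$ and the outcome is $Y=W_0$. The graph iterates the pattern of the "napkin" example (Pearl and Mackenzie, 2018).

### 2.2 Identification on the strip

In the situation of the division rule, $Q[S]$ determines both factors (see the proof of Lemma 3.1). The node $X_m$ has no bidirected edge, so it can be divided out. Then $W_m$ has no remaining child and can be summed out. Now $X_{m-1}$ has no remaining bidirected edge, and we repeat. We arrive at $Q[\{Y\}]=P(Y\mid\mathrm{do}\,X)$, so the effect is identifiable.

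### 2.3 The adversarial family

We first describe a random process. Section 2.4 realizes it on the strip and on $\Gamma$.

**Notation.** Let $\delta=1/100$. Put $p_t=\delta^4$ for even $t$ and $p_t=\delta^2$ for odd $t$, and let $\pi_t(\pm1)=p_t$ and $\pi_t(0)=1-2p_t$. Put $\theta_0=\theta$ and $\theta_t=\mu_t\theta_{t-1}$, with constants $\mu_t$ supplied by Lemma 2.2. A quantity is *even* if it is unchanged when $\theta$ is replaced by $-\theta$. Let $\Sigma=\{\pm1\}\times\{0,1\}$, with typical element $s=(\sigma,b)$.

Each stage $t=0,\dots,m$ has two identically distributed pairs $(\xi_t^b,L_t^b)$, $b\in\{0,1\}$, each consisting of a *seed* and a *label*. All pairs are independent, and

$$\Pr(L_t^b=\lambda)=\pi_t(\lambda)(1+\lambda\theta_t),\qquad\lambda\in\{-1,0,1\}.\tag{3}$$

At stage 0, the seed equals $y\in\{\pm1\}$ with probability $(2+y\lambda)/4$ when its label is $\lambda$. At stages $t\ge1$, the seed is a pair $\xi_t^b=(I_t^b,J_t^b)\in(\Sigma\cup\{0\})\times\{0,1\}$, whose distribution is given in Section 2.3.1.

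Set $X_{m+1}=0$ and run the stages in the order $t=m,\dots,1$. At stage $t$, write

$$(I,J)=\xi_t^{X_{t+1}},\qquad p=p_{t-1},\qquad q=1-2p,\qquad\phi=\theta_{t-1}/q^2.$$

The stage produces a signal $S_t\in\Sigma\cup\{0\}$ and a bit $X_t$, using fresh randomness.

1. If $L_{t-1}^0=L_{t-1}^1=0$, set $S_t=I$. If $L_{t-1}^b=\sigma\neq0$ and $L_{t-1}^{1-b}=0$, then with probability $q(1+\sigma\phi)/(1+\sigma\theta_{t-1})$ *report* this by setting $S_t=(\sigma,b)$. In all other cases set $S_t=0$.
2. If $S_t=0$, let $X_t$ be a fair bit. If $S_t=(\sigma,b)$, let $X_t=b$ with probability $J(1-\sigma\phi)/2$, and $X_t=1-b$ otherwise.

Finally, $Y=\xi_0^{X_1}$.

A linear operator captures how a stage depends on the sign of $\theta$. Below, a dot in an argument denotes summation over that argument.

**Definition 2.1 (Operator $T$).** Fix a stage $t\ge1$. For a signed measure $\nu$ on seeds, define $T\nu$ by

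$$(T\nu)(\cdot,j)=\nu(\cdot,j),\qquad (T\nu)(s,1)=(1-\sigma\phi)\,\nu(s,1),\qquad (T\nu)(s,\cdot)=\nu(s,\cdot)+\sigma p\phi\,\nu(\cdot,\cdot),$$

for $j\in\{0,1\}$ and $s=(\sigma,b)\in\Sigma$.

These ten quantities determine the ten entries of $T\nu$. The operator preserves total mass. It is the identity at $\theta=0$, and so is invertible for small $\theta$.

**Lemma 2.1.** *Run stage $t$ with a seed $(I,J)$ that has distribution $\nu$ and is independent of the labels of stage $t-1$. If $T\nu$ is even, then so is the distribution of $(S_t,X_t,L_{t-1}^{X_t})$.*

*Proof.* Write $\tau=T\nu$ and $L=L_{t-1}^{X_t}$. By (3), the report $s=(\sigma,b)$ is made with probability $q^2p(1+\sigma\phi)$, and both labels vanish with probability $q^2$. Hence

$$\begin{aligned}
\Pr(S_t=s)&=q^2\big(p+\tau(s,\cdot)\big),\\
\Pr(S_t=s,\ X_t=b,\ L=\sigma)&=\tfrac12q^2p\,(1-\phi^2)\,\tau(\cdot,1),\\
\Pr(S_t=s,\ X_t=b,\ L=0)&=\tfrac12q^2\,\tau(s,1).
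\end{aligned}$$

All three are even. The only other possible triple with signal $s$ is $(s,1-b,0)$, whose probability is even by subtraction.

If $L_{t-1}^x=\sigma\ne0$, the signal is $0$ unless $(\sigma,x)$ is reported. So

$$\Pr(S_t=0,\ X_t=x,\ L=\sigma)=\tfrac12\big(p(1+\sigma\theta_{t-1})-q^2p(1+\sigma\phi)\big)=\tfrac12p(1-q^2).$$

Since $\Pr(S_t=0,X_t=x)=\frac12\Pr(S_t=0)$ is even, so is the probability of $(0,x,0)$. □

The next lemma states what we need from the seeds. It is proved in Section 2.3.1.

**Lemma 2.2.** *There are constants $\mu_t>0$, depending only on the parity of $t$, with $\mu_1\le1$ and $\mu_1\mu_2\le5/9$, and an absolute constant $\theta_*>0$, such that the following holds. For $|\theta|\le\theta_*$, the distribution of a seed and its label at each stage $t\ge1$ can be chosen so that:*

*(i) equation (3) holds, and the two coordinates of the seed are independent;*

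*(ii) if $\nu$ is the conditional distribution of the seed given any value of the label, then $T\nu$ is even;*

*(iii) every joint probability of seed and label is a rational function of $\theta$, bounded below by an absolute positive constant.*

In particular, $|\theta_t|\le|\theta|$ for all $t$, and $|\theta_m|\le(5/9)^k|\theta|$. We decrease $\theta_*$ so that $\theta_*\le1/6$ and all nontrivial probabilities in rules 1 and 2 are bounded away from $0$ and $1$. There are only two kinds of stage, so this choice does not depend on $m$.

Let $O_t^b$ be the output $(S_t,X_t,\dots,S_1,X_1,Y)$ obtained by starting at stage $t$ with $X_{t+1}=b$. Let $\mathcal K_t(\cdot\mid\lambda)$ be its conditional distribution given $L_t^b=\lambda$. This does not depend on $b$.

**Lemma 2.3.** *The kernel $\mathcal K_t$ is even for every $t$.*

*Proof.* The kernel $\mathcal K_0$ does not depend on $\theta$. For $t\ge1$ we have $O_t^b=(S_t,X_t,O_{t-1}^{X_t})$. By Lemmas 2.1 and 2.2(ii), the distribution of $(S_t,X_t,L_{t-1}^{X_t})$ given $L_t^b$ is even.

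The variables $L_t^b,S_t,X_t$ are functions of $L_{t-1}^0,L_{t-1}^1$ and the randomness of stage $t$. For fixed $x$, the pair $(L_{t-1}^x,O_{t-1}^x)$ is independent of $L_{t-1}^{1-x}$ and that randomness taken together. So given $L_t^b$, $S_t$, $X_t=x$ and $L_{t-1}^x=\lambda$, the remaining output has distribution $\mathcal K_{t-1}(\cdot\mid\lambda)$. This is even by induction. □

The output of the whole process therefore has distribution

$$\bar P_\theta(o)=\sum_\lambda\pi_m(\lambda)(1+\lambda\theta_m)\,\mathcal K_m(o\mid\lambda),\qquad\mathcal K_m\text{ even}.\tag{4}$$

**Lemma 2.4.** *The distribution $\bar P_\theta$ is positive. If $o$ and $o'$ differ at only one stage, then $\bar P_\theta(o')\ge c_1\bar P_\theta(o)$, for an absolute constant $c_1>0$.*

*Proof.* Let $\omega_t$ be the distribution of a seed at stage $t$. Summing over the values of all seeds gives

$$\bar P_\theta(o)=\sum_\xi\prod_{t=0}^m\omega_t(\xi_t^0)\,\omega_t(\xi_t^1)\,g_t.$$

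Here $g_t$ is the probability that stage $t$ produces its part of $o$, given its selected seed $\xi_t^{x_{t+1}}$ and the two seeds of stage $t-1$. Every nonzero factor is at least an absolute constant.

Each label value has positive probability given each seed. So whether $g_t$ vanishes does not depend on the seeds of stage $t-1$. Moreover $g_t>0$ if both seeds of stage $t$ equal $(s_t,1)$, or equal $y$ when $t=0$. Making this choice at every stage proves positivity.

Suppose $o'$ differs from $o$ only at stage $t$. In each nonzero term for $o$, reset the seeds of stage $t$, and of stage $t-1$ if it exists, to the values just described for $o'$. The result is a nonzero term for $o'$. Only factors with indices $t-1,t,t+1$ change, and at most $10^4$ terms have the same image. The inequality follows. □

#### 2.3.1 Construction of the seeds

*Proof of Lemma 2.2.* Fix $t\ge1$ and keep the notation $p,q,\phi$. Set

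$$f=p/\delta,\qquad\rho_1=\delta^4,\qquad\rho_0=1-\rho_1,\qquad\gamma=h_1=1-\delta,\qquad h_0=\begin{cases}1-\delta,&t\text{ odd},\\ \delta^4,&t\text{ even},\end{cases}$$

and

$$\mu_t=\frac{1+\delta}{q^2\gamma\rho_0(h_0+h_1)},\qquad a=\phi-\gamma h_1\theta_t.\tag{5}$$

Each of $q^2$, $\gamma$, $\rho_0$ and $1/(1+\delta)$ is at least $1-\delta$. Thus $\mu_1\le\frac12(1-\delta)^{-5}\le1$ and $\mu_2\le(1-\delta)^{-5}$. It follows that

$$\mu_1\mu_2\le\frac1{2(1-10\delta)}=\frac59.$$

Give the seed the product distribution

$$\omega(s,j)=f(1+\sigma a)\rho_j,\qquad\omega(0,j)=(1-4f)\rho_j.$$

For $\lambda=\pm1$, define measures that do not depend on $\theta$ by

$$\nu_\lambda(s,j)=\tfrac12f\rho_jh_j\big(1+(-1)^j\lambda\sigma\gamma\big),\qquad\nu_\lambda(0,j)=z\rho_j,$$

where $z=p_t-2f(\rho_0h_0+\rho_1h_1)$. Both measures have mass $p_t$. The term subtracted from $p_t$ is at most $2\delta^3$ for odd $t$ and at most $4\delta^5$ for even $t$. Hence $0<z<\delta^2$.

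Define the joint measure of the seed and the label value $\lambda$ to be

$$\chi_\lambda=(1+\lambda\theta_t)\,T^{-1}\nu_\lambda\quad(\lambda=\pm1),\qquad\chi_0=\omega-\chi_1-\chi_{-1}.$$

At $\theta=0$, all entries of $\chi_{\pm1}=\nu_{\pm1}$ are positive, and so are

$$\chi_0(s,j)=f\rho_j(1-h_j),\qquad\chi_0(0,j)=(1-4f-2z)\rho_j.$$

The entries are rational functions of $\theta_{t-1}$ that depend only on the parity of $t$, and $|\theta_{t-1}|\le|\theta|$. Continuity gives (iii) with an absolute $\theta_*$. Since $T$ preserves mass, (i) holds as well.

For $\lambda=\pm1$, the operator $T$ maps the conditional distribution of the seed to $\nu_\lambda/p_t$, which is even. For $\lambda=0$, it maps it to

$$\frac{\eta-\nu_1-\nu_{-1}}{1-2p_t},\qquad\text{where }\eta=T\omega-\theta_t(\nu_1-\nu_{-1}).$$

The measure $\nu_1-\nu_{-1}$ equals $(-1)^j\sigma\gamma f\rho_jh_j$ at $(s,j)$ and vanishes at $(0,j)$. Using (5) and $p=\delta f$, we find

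$$\begin{aligned}
\eta(\cdot,j)&=\rho_j,\\
\eta(s,1)&=f\rho_1\big[(1-\sigma\phi)(1+\sigma a)+\sigma\gamma h_1\theta_t\big]=f\rho_1(1-a\phi),\\
\eta(s,\cdot)&=f+\sigma f\big[a+\delta\phi-\gamma\theta_t(\rho_0h_0-\rho_1h_1)\big]\\
&=f+\sigma f\big[(1+\delta)\phi-\gamma\rho_0(h_0+h_1)\theta_t\big]=f.
\end{aligned}$$

Both $a$ and $\phi$ are constant multiples of $\theta$, so $\eta$ is even. This proves (ii). □

### 2.4 Realizing the process on a ladder

*Proof of Theorem 1.1.* **The model on the strip.** Let $A_0=(\xi_0^0,\xi_0^1)$. For $t\ge1$, let $A_t=(I_t^0,I_t^1,\zeta_t)$, where $\zeta_t$ is an independent fair bit. Let $B_t=(B_t^0,B_t^1)$ consist of two independent bits, each equal to $1$ with probability $\rho_1$. Put

$$J_t^b=B_t^{\,b\oplus\zeta_t}.$$

By Lemma 2.2(i), the seeds have the required joint distribution. They are independent of the bits $\zeta_t$.

For $t\ge1$, the node $W_t$ reconstructs both seeds of stage $t-1$ from its hidden parents and draws their labels privately. It reads $I_t^{X_{t+1}}$, applies rule 1, and outputs

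$$W_t=(S_t,Z_t),\qquad Z_t=X_{t+1}\oplus\zeta_t.$$

The node $X_t$ reads $B_t^{Z_t}=J_t^{X_{t+1}}$ and applies rule 2. The node $Y$ outputs $\xi_0^{X_1}$. The observed variables thus consist of the output of the process together with the bits $Z_t$, which are jointly uniform and independent of that output.

**The model on $\Gamma$.** A minor of maximum degree at most three is also a topological minor (Diestel, 2017, Section 1.7). So $\Gamma$ contains a subdivided ladder with $2m$ rungs. Write the ladder's vertices as $(i,j)$, with $0\le i<2m$ and $j$ taken modulo 2. Identify $X_t$ with $(2t-1,t+1)$. Let $\mathcal W_t$ consist of those of $(2t-2,t),(2t-1,t),(2t,t)$ that exist. For $m=4$ the assignment is:

```
W0 — X1 — W2 — W2 — W2 — X3 — W4 — W4
|    |    |    |    |    |    |    |
W1 — W1 — W1 — X2 — W3 — W3 — W3 — X4
```

Every ladder edge has an end in some $\mathcal W_t$; add its subdivision vertices to one such set. The sets $\mathcal W_t$ are connected, and contracting them gives the skeleton of the strip. Vertices outside the subdivision become isolated fair bits.

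Root a spanning tree of $\mathcal W_t$ at the neighbor of $X_t$, or arbitrarily if $t=0$. The root will play the role of $W_t$. Place each directed or bidirected edge of the strip on the corresponding edge of $\Gamma$. Attach $A_m$ to the root of $\mathcal W_m$, and $B_m$ to $X_m$. Each input of $W_t$ now arrives at some vertex of $\mathcal W_t$.

We carry these inputs to the root using one-time pads. The inputs $X_{t+1},A_t,A_{t-1},B_{t-1}$ have at most $M=2\cdot50\cdot50\cdot4$ joint values. Direct each tree edge towards the root, and give its two ends a new hidden parent, a uniform key in $\mathbb Z_M$.

A non-root vertex decrypts its incoming messages and collects the inputs that arrived in its subtree. It encodes them as an element of $\mathbb Z_M$, adds the key of its outgoing edge, and outputs the sum. The root decrypts and acts as $W_t$.

The roots and the nodes $X_t$ then behave exactly as on the strip, with or without an intervention on $X$, and their values do not depend on the keys. Each non-root output is masked by its own key. Hence $P_\theta$ is the product of $\bar P_\theta$ and a uniform distribution.

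**Verification.** The argument of Section 2.2 applies with $\mathcal W_t$ in place of $W_t$. It determines $Q[\mathcal W_0]$, whose marginal at the root is the effect. So the effect is identifiable. Part (a) follows from Lemma 2.4.

Under $\mathrm{do}(x)$ we have $Y=\xi_0^x$. By (3),

$$P_\theta(Y=1\mid\mathrm{do}(x))=\tfrac12+\tfrac14\mathbb E L_0^x=\tfrac12(1+10^{-8}\theta).$$

By (4), the distributions $\bar P_\theta$ and $\bar P_{-\theta}$ both lie between $1-|\theta_m|$ and $1+|\theta_m|$ times the same function. Therefore

$$\mathrm{dist}(P_\theta,P_{-\theta})\le\log\frac{1+|\theta_m|}{1-|\theta_m|}\le3|\theta_m|\le3(5/9)^k|\theta|,$$

which proves (b).

For (c), fix $k$ and let $\theta\to0$. The entries of $\mathcal K_m$ are even rational functions without a pole at $0$, so they change by $O(\theta^2)$. Equation (4) gives

$$\mathsf{Rel}(P_0,P_\theta)\le(5/9)^k|\theta|+O(\theta^2).$$

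Every identification formula satisfies $\mathsf{Rel}(F(P_0),F(P_\theta))=10^{-8}|\theta|$. In particular $P_\theta\ne P_0$ for $\theta\neq0$, and taking the ratio proves (c). □

*Remark 2.1.* If we require only bounded degree, all variables can be binary. On the strip, $W_t$ has ten values for $t\ge1$. Replace it by four bits, each having its parents and children, with directed edges from earlier bits to later ones. Let the bits form a uniformly random preimage of $W_t$ under a fixed surjection from $\{0,1\}^4$. Generate each hidden variable from boundedly many independent biased bits. Identifiability, positivity and all likelihood ratios are preserved, so (b) and (c) hold with $N=10k+1$.

## 3 Well-conditioned classes

Fix an identifiable effect and two positive models with $\mathrm{dist}(P,\tilde P)=\epsilon$. Write $e(S)=\mathrm{dist}(Q[S],\tilde Q[S])$. Summing positive terms does not increase this distance. So by (1),

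$$\mathrm{dist}\big(P(Y\mid\mathrm{do}\,X),\tilde P(Y\mid\mathrm{do}\,X)\big)\le\sum_Ce(C).\tag{6}$$

We first bound the cost of one division. The estimate refines the factor-by-factor counts of Schulman and Srivastava (2016) and Bhattacharyya et al. (2021).

**Lemma 3.1.** *Suppose that the division rule applies to $K\subseteq S$, and that at most $b$ nodes of $K$ have a parent in $S\setminus K$. Then*

$$e(K)\le2\min\{b+1,|K|\}\,e(S),\qquad e(S\setminus K)\le e(S)+e(K).$$

*Proof.* The second inequality is immediate. For the first, order $S$ topologically as follows. Call a node available if all its parents in $S$ have been listed. List available nodes of $K$ for as long as possible, then available nodes of $S\setminus K$ for as long as possible, and continue alternately. Every run of $K$-nodes after the first begins with a node that has a parent in $S\setminus K$. So there are at most $\min\{b+1,|K|\}$ such runs.

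Let $S_i$ consist of the first $i$ nodes. The summation rule computes $Q[S_i]$ from $Q[S]$, so $e(S_i)\le e(S)$. If a run of $K$-nodes occupies positions $i+1,\dots,j$, the division rule gives

$$\frac{Q[S_j]}{Q[S_i]}=\frac{Q[S_j\cap K]}{Q[S_i\cap K]}.$$

The product of these ratios over all runs is $Q[K]$, and each contributes at most $2e(S)$. □

Following the sequence (2) and using $1+2r\le3^r$, we obtain a crude general bound. If $V'$ is the component of the skeleton that contains $C$, then

$$e(C)\le3^{|V'|}\,e(V')\le3^N\epsilon.\tag{7}$$

### 3.1 Small bonds force short recursions

Assume now that the skeleton $\Gamma$ has bond number at most $\beta$, where $\beta\ge2$. Fix a set $C$ in (1). Components of $\Gamma$ that do not contain $C$ can be summed out at no cost, so in the next two lemmas we assume that $\Gamma$ is connected. Adjacency and connectivity refer to $\Gamma$.

Let $d$ be the least index with $R_d=C$. The nodes of $R_{j-1}\setminus R_j$ have *level* $j$, and the connected components of this set are the *pieces* of level $j$. A *$j$-edge* is a bidirected edge if $j$ is odd, and a directed edge traversed forwards if $j$ is even. For $j\ge1$, definition (2) gives:

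- **(P1)** No $j$-edge leads from a node of level $j$ to $R_j$.
- **(P2)** Every node of $R_j$ reaches $C$ by a path of $j$-edges within $R_j$.

Since $C$ is connected, every $R_j$ is connected. Hence every piece of level $j$ has a neighbor in $R_j$.

**Lemma 3.2.** *We have $d\le\beta^\beta$.*

*Proof.* Assume $d\ge3$, and let $K$ be a piece of level $j\ge3$. By (P2) for $j-2$, there is a path of $j$-edges from $K$ to $C$ within $R_{j-2}$. Consider the node just after its last visit to $K$. This node is not in $R_j$, by (P1). It does not have level $j$, since it would then belong to $K$. So it lies in a piece $K'$ of level $j-1$. When the path leaves $K'$, it enters $R_{j-1}\setminus K$. Thus $K'$ has neighbors both in $K$ and in $R_{j-1}\setminus K$.

Start from any piece $K_d$ of level $d$ and apply this repeatedly. We obtain pieces $K_{d-1},\dots,K_2$ such that $K_j$ has level $j$ and has neighbors in $K_{j+1}$ and in $R_j\setminus K_{j+1}$. Put $K_{d+1}=C$, which is adjacent to $K_d$.

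Next we enlarge these sets. For $j=d,d-1,\dots,2$, attach each piece of level $j$ other than $K_j$ to an enlarged set that contains one of its neighbors in $R_j$. That set has index greater than $j$. Consequently $R_j\setminus K_{j+1}$ is covered by the enlarged sets of index at least $j+2$.

Contracting the enlarged sets gives a minor of $\Gamma$, whose bond number is again at most $\beta$. It contains the path $2,3,\dots,d+1$. For each $2\le j<d$, it also contains a chord from $j$ to $\psi(j)+1$, for some $\psi(j)$ with $j<\psi(j)\le d$. Regard $\psi$ as the parent map of a tree on $\{2,\dots,d\}$ rooted at $d$.

A node $i$ of this tree has at most $\beta-1$ children. Indeed, their chords and the edge $\{i,i+1\}$ all join the connected sets $\{2,\dots,i\}$ and $\{i+1\}$.

The tree also has height at most $\beta-1$. To see this, take a chain $a_0<\dots<a_h=d$ with $a_{r+1}=\psi(a_r)$. Form the intervals

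$$I_0=\{a_0\},\qquad I_r=\{a_{r-1}+1,\dots,a_r\}\quad(1\le r\le h),\qquad I_{h+1}=\{d+1\}.$$

For $r<h$, the chord from $a_r$ joins $I_r$ to $I_{r+2}$. So the union of the even-indexed intervals is connected, and so is the union of the odd-indexed ones. They are joined by $h+1$ path edges, whence $h+1\le\beta$.

It follows that $d-1\le\sum_{i=0}^{\beta-1}(\beta-1)^i\le\beta^{\beta-1}$. □

### 3.2 Dividing only where necessary

Lemma 3.2 already gives a polynomial bound. To make it linear, we avoid most of the divisions suggested by (2). Call a component of $\Gamma-C$ a *lobe*, and set

$$\Lambda=\Lambda(\beta)=(2\beta+3)^{\beta^{\beta^\beta+1}}.$$

**Lemma 3.3.** *If there are $r$ lobes, then $e(C)\le\epsilon+r(\Lambda-1)\epsilon$.*

*Proof.* We first show how to remove one lobe $B$ from $V$. For a piece $K\subseteq B$, let $\hat K$ be the complement of the component of $\Gamma-K$ that contains $C$. Then $K\subseteq\hat K\subseteq B$. Both $\hat K$ and its complement are connected, so at most $\beta$ edges leave $\hat K$. All of them have their inner end in $K$.

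Select the pieces in $B$ that are adjacent to $C$. There are at most $\beta$ of these, because $B$ and $C$ are connected. Whenever a piece $K$ is selected, also select every piece of lower level that contains the outer end of an edge leaving $\hat K$. In total, at most $\beta+\dots+\beta^d\le\beta^{d+1}$ pieces are selected.

Start with $S=V$ and process the selected pieces in nondecreasing order of level. To process a piece $K$ of level $j$, remove $\hat K\cap S$ from $S$.

We check that one of the two rules permits this. An edge between $\hat K\cap S$ and $S\setminus\hat K$ has its inner end in $K$. Its outer end cannot have lower level, since its piece would already have been removed. It cannot have level $j$, since it would belong to $K$. So the outer end lies in $R_j$. By (P1), the division rule applies if $j$ is odd, and the summation rule applies if $j$ is even.

After these steps, what remains of $B$ has no neighbor outside $B$, and we sum it out.

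Let $H$ be $\epsilon$ plus the sum of $e(\cdot)$ over the sets divided out so far. Throughout the procedure $e(S)\le H$. By Lemma 3.1 with $b=\beta$, each division multiplies $H$ by at most $2\beta+3$. By Lemma 3.2, the sets divided out for $B$ therefore have total error at most $(\Lambda-1)\epsilon$.

Now perform these removals for all lobes in succession. Each step is still permitted, because distinct lobes are not adjacent. The error $e(\cdot)$ of a set depends only on the two models, so the bounds just proved still apply to the sets divided out. A summation does not increase $e(S)$, and a division increases it by at most the error of the removed set. We end with $S=C$, and the claim follows. □

*Proof of Theorem 1.2.* For each $C$ in (1), let $r(C)$ be the number of its lobes in its component of $\Gamma$. Fix a spanning tree of each component. Every lobe of $C$ is joined to $C$ by a tree edge. The sets $C$ are disjoint, so each tree edge is counted in this way at most twice, and $\sum_Cr(C)\le2N$. By Lemma 3.3, the right side of (6) is at most $N\epsilon+2N(\Lambda-1)\epsilon\le2\Lambda N\epsilon$. □

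### 3.3 The classification

It remains to pass from bonds to ladders. The argument is a standard combination of a finite star–comb argument (Diestel, 2017) with the theorem of Erdős and Szekeres (1935). Huynh et al. (2020) describe the structure of graphs without a long ladder minor in general.

**Lemma 3.4.** *Fix $\Delta\ge2$ and $\ell$. Graphs of maximum degree at most $\Delta$ that do not have the ladder with $\ell$ rungs as a minor have bounded bond number.*

*Proof.* Consider a rooted tree of maximum degree at most $\Delta$ with $n\ge(2\Delta)^r$ marked vertices. We claim that it contains $r$ disjoint connected sets, each with a mark, such that the first contains the root and consecutive sets are adjacent.

This is clear for $r=1$. Otherwise, take the deepest vertex whose subtree contains all marks. The subtree of one of its children contains at least $(n-1)/\Delta\ge(2\Delta)^{r-1}$ marks, but not all of them. Take the complement of that subtree as the first set, and apply induction inside the subtree.

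Put $r_2=\ell^2$, $r_1=(2\Delta)^{r_2}$ and $r_0=(2\Delta)^{r_1}$. Suppose that two disjoint connected sets are joined by at least $2\Delta r_0$ edges. Then they are joined by a matching of size $r_0$. Mark its ends in a spanning tree of the first set, apply the claim, and keep one matching edge from each of the $r_1$ resulting sets. Do the same with the kept edges in the second set.

We are left with $\ell^2$ edges, ordered along a chain of connected sets on each side. By the Erdős–Szekeres theorem, the two orders agree or are opposite on some $\ell$ of these edges. Contracting along the two chains gives a ladder with $\ell$ rungs. □

*Proof of Theorem 1.3.* If $\mathcal C$ contains all ladders, Theorem 1.1(b) gives the lower bound $2^{\Omega(N)}$. Equations (6) and (7) give the upper bound $N3^N$.

Suppose that $\mathcal C$ omits a ladder. No member has that ladder as a topological minor, and hence none has it as a minor. Lemma 3.4 and Theorem 1.2 give $\kappa_{\mathcal C}(N)=O(N)$.

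Paths give a matching lower bound. Let $V_1\to\dots\to V_{2r}$ be a Markov chain on $\{0,1\}$ with a uniform start and flip probability $\eta>0$. Let $\tilde P(v)\propto P(v)e^{v_{2r}}$, so that $\mathrm{dist}(P,\tilde P)\le1$. Then $\tilde P$ is a Markov chain with

$$\tilde P(v_i\mid v_{i-1})=P(v_i\mid v_{i-1})\,\frac{g_i(v_i)}{g_{i-1}(v_{i-1})},\qquad g_i(b)=\mathbb E\big[e^{V_{2r}}\mid V_i=b\big].$$

As $\eta\to0$, we have $g_i(b)\to e^b$. Intervene to set all odd nodes to $0$. The probabilities that all even nodes equal $1$ then have a ratio tending to $e^r$, so $\kappa^*\ge r$.

Finally, suppose that $\mathcal C$ omits a path. Since degrees are bounded, the components $V^{(i)}$ of the skeleton have size at most a constant $n_0$. They are independent in both models. The functions $F_i=\log(\tilde Q[V^{(i)}]/Q[V^{(i)}])$ depend on disjoint variables, sum to $\log(\tilde P/P)$, and satisfy $\min F_i\le0\le\max F_i$. Hence

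$$\sum_ie(V^{(i)})\le\sum_i(\max F_i-\min F_i)\le2\epsilon.$$

Each component contains at most $n_0$ of the sets $C$, so (6) and (7) give $\kappa^*\le2n_03^{n_0}$. □

## 4 Conclusion

Causal identification can lose a number of bits proportional to the size of the graph, even on a ladder and with the best possible formula. In bounded degree, excluding any one ladder as a minor reduces the loss to at most $\log_2N+O(1)$ bits.

We have not optimized the constants. The absolute constants in Theorem 1.1 are small. The function $\Lambda(\beta)$ is triply exponential, while ladders force only exponential growth in $\beta$. We also do not know whether binary variables suffice on the ladder itself. Finally, Proposition 1.5 shows that there are further obstructions when degrees are unbounded, and finding all of them remains open.

## A Proofs of Propositions 1.4 and 1.5

*Proof of Proposition 1.4.* Add the edge $A_m\to X_m$. Since $X_{m+1}=0$, stage $m$ uses only the seed $\xi_m^0$. Let $\omega$ be its distribution, and let $\omega(\cdot\mid\lambda)$ be its distribution given the label $\lambda$. Replace $\omega$ by

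$$\bar\omega=\sum_\lambda\pi_m(\lambda)\,\omega(\cdot\mid\lambda).$$

To realize this, give $I_m^0$ the first marginal of $\bar\omega$. Let $X_m$ ignore $B_m$ and draw $J$ privately from $\bar\omega(j\mid I_m^0)$, reading $I_m^0$ along the new edge.

By (3), the ratio $\omega/\bar\omega$ lies in $[1-|\theta_m|,1+|\theta_m|]$. So $\bar\omega(j\mid i)$ is within a factor $e^{3|\theta_m|}$ of $\rho_j$. The new edge is therefore $6|\theta_m|$-weak, and $6|\theta_m|\le(5/9)^k$.

The output distribution (4) becomes $\sum_\lambda\pi_m(\lambda)\mathcal K_m(\cdot\mid\lambda)$, which is positive and even. The other observed variables remain uniform and independent. Hence the models with $\theta=\pm\theta_*$ have the same observed distribution. Stage 0 is unchanged, so their effects differ by $10^{-8}\theta_*$. □

*Proof of Proposition 1.5.* We modify the model on the strip using the private simultaneous messages protocol of Feige et al. (1994).

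For $t\ge1$, identify the range of $W_t$ with $\mathbb Z_{10}$ and write $W_t=g(\alpha_t,\iota_t)$. Here $\alpha_t=(X_{t+1},A_t)$. The value $\iota_t\in\mathbb Z_6$ records the instruction produced by rule 1: one of the four reports, "use $I$", or "output $0$". It can be sampled from the hidden variables of stage $t-1$.

Replace $W_t$ by two nodes $W_t'$ and $W_t''$, both parents of $X_t$. For $t<m$, make $X_{t+1}$ a parent of $W_t'$, and make $B_t$ a parent of $X_t$ and $W_{t+1}''$. Keep the edges $X_1\to Y$ and $B_m\to X_m$.

Remove the hidden nodes $A_t$, and add a visible node $Z$. This node privately samples all the $A_t$, together with uniform keys $r_t\in\mathbb Z_6$ and $n_t\in\mathbb Z_{10}^6$. It is a parent of $Y$ and of every $W_t'$ and $W_t''$, and it shares a separate hidden one-time pad with each of them. Its value is the list of encryptions of its sample under these pads. Each child can thus recover the sample, while $Z$ is uniform and independent of the other visible nodes.

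Let $W_t''$ sample $\iota_t$, and set

$$W_t'=\big(g(\alpha_t,j-r_t)+n_t(j)\big)_{j\in\mathbb Z_6},\qquad W_t''=\big(\iota_t+r_t,\ n_t(\iota_t+r_t)\big).$$

The node $X_t$ recovers $W_t$ by subtracting the second coordinate of $W_t''$ from the entry of $W_t'$ indexed by the first. It then acts as before.

For fixed $\alpha_t$ and $\iota_t$, the map $(r_t,n_t)\mapsto(W_t',\iota_t+r_t)$ is a bijection. So given the original variables, the pairs $(W_t',W_t'')$ are independent, and each is uniform among the pairs that decode to $W_t$. The new observed distribution is therefore positive and has the same likelihood ratios as before. The effect is also unchanged.

For $t=m,\dots,1$, we can divide out $X_t$ and then sum out $W_t'$ and $W_t''$. This determines $Q[\{Z,Y\}]$, so the effect is identifiable by (1). As $N=3m+2$, the bounds of Theorem 1.1(b) give $\kappa^*=2^{\Omega(N)}$.

After $Z$ is deleted, every block of the skeleton is an edge or one of the four-cycles $X_{t+1},W_t',X_t,W_{t+1}''$. The ladder with three rungs is 2-connected and has six vertices, so it is not a minor of this graph. A ladder minor with six rungs would contain two disjoint ladder minors with three rungs, one of which avoids $Z$. Hence the skeleton belongs to $\mathcal C$. □
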